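# Optimal Prescribed Step Sizes for the Fixed Point Quasiconvex Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the fixed point quasiconvex subgradient method can be made by choosing its parameters in advance. We assume a firmly nonexpansive mapping, a Hölder condition of order $p$ with modulus $\mu$, an initial point within distance one of a solution, and bounded step sizes. We count the iterations, in the worst case over such problems, until some iterate has fixed point residual at most $\delta$ and objective error at most $\mu\delta^p$. If the parameters may depend on $\delta$, the optimal count is $\Theta(\delta^{-3})$, and the tolerable noise has order $\delta$ in the subgradient and $\delta^3$ in the mapping. If one parameter sequence must serve every $\delta$, the smallest exponent $q$ for which a bound $O(\delta^{-q})$ is possible is $6+4\sqrt2\approx11.66$. The step sizes $k^{-(3-\sqrt2)/2}$ attain it, whereas $k^{-1/2}$ and $k^{-1}$ admit no polynomial bound. We also find the exact trade-off between this exponent and the tolerance to subgradient noise.

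*Key words and phrases.* Quasiconvex optimization; fixed point constraint; step-size rule; worst-case complexity; noise.

## 1. Introduction

The subject of this paper is the minimization of a quasiconvex functional $f$, such as a ratio of cost to output, over the fixed point set of a firmly nonexpansive mapping $T$.

We begin with earlier work. Kiwiel [8] analyzed the projected subgradient method for quasiconvex functionals, which moves along unit normals to the sublevel sets. Hu, Yang, and Sim [7] allowed errors and noise, and Hu, Li, and Yu [6] obtained complexity bounds for exact and inexact variants. With exact computation, the projected method reaches objective error $O(\delta^p)$ in $O(\delta^{-2})$ iterations under a Hölder condition of order $p$. The step sizes $k^{-1/2}$, which do not depend on $\delta$, lose at most logarithmic factors.

Hishinuma and Iiduka [4] replaced the projection onto the constraint set by a Krasnosel'skiĭ–Mann step, and they studied the inexact method in [5]. Their main result [5, Theorem 3.5] gives a subsequence along which the objective error and the residual $\|x_k-T(x_k)\|$ are controlled together. For a constant step size $v$, noise $R_f$ in the subgradient, and noise $R_T$ in the mapping, the leading terms have orders $(R_f+R_T/v+v)^p$ and $\sqrt v$. This result is asymptotic, and its constants involve a bound on the generated sequence, which is assumed to exist.

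We ask what this method guarantees *in terms of the problem data alone*, and which parameters give the best guarantee. The setting is that of [5], with bounded step sizes and initial distance at most one, but without the assumption of bounded iterates. Accuracy $\delta$ means residual at most $\delta$ and objective error at most $\mu\delta^p$ at the same iterate. We prove the following worst-case results.

1. Parameters tuned to $\delta$ reach this accuracy in $O(\delta^{-3})$ iterations, provided that $R_f\lesssim\delta$ and $R_T\lesssim\delta^3$. No prescribed parameters, monotone or not, improve any of these three orders (Theorem 3.4).
2. For parameters independent of $\delta$, the optimal exponent is $6+4\sqrt2$ instead of $3$, even with exact computation. If subgradient noise of order $\delta^{1+\xi}$ must be tolerated, where $0<\xi\le1/\sqrt2$, the optimal exponent is $6+4\xi+2/\xi$ (Theorem 3.7).
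3. With relaxation parameters bounded away from one, the step sizes $k^{-a}$ have exponent exactly $4/(2a-1)+1/(1-a)$ for $1/2<a<1$. For $0\le a\le1/2$ and $a=1$ they admit no polynomial bound (Theorem 3.7).

The hard problems depend on $\delta$. They are finite-dimensional, $T$ is linear, and $f$ is convex and Lipschitz when $p=1$.

The lower bounds come from the normalization of the subgradient. Most of a unit subgradient can point in a direction that $T$ erases, so the objective decides how much of each step takes effect. If $T$ is close to a slow rotation, the effective steps can be timed to drive the iterates away from the solution. Steps that suit a coarse accuracy therefore do lasting harm at a finer one.

Rotations are standard slow examples for fixed point iterations; see, for example, [3]. Gaps between horizon-dependent and horizon-free step sizes are known for the *last* iterate of subgradient and gradient methods [9, 11, 12]. As in those works, we play the requirements of different horizons against each other. Here the gap is polynomial even for the *best* iterate. Step sizes under adversarial errors were optimized in [2] for convex problems without fixed point constraints, and accelerated methods for convex objectives over monotone inclusions appear in [1]. Those methods differ from the one studied here, for which we know of no earlier lower bound covering all parameter sequences.

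Section 2 fixes the setting, Section 3 proves the bounds, and Section 4 discusses their scope.

## 2. Mathematical Preliminaries

Let $H$ be a real Hilbert space, and let $\mathbb N:=\{1,2,\dots\}$. We identify $\mathbb C$ with the Euclidean plane. A mapping $T\colon H\to H$ is *firmly nonexpansive* if
$$\|T(x)-T(y)\|^2+\|(x-T(x))-(y-T(y))\|^2\le\|x-y\|^2\qquad(x,y\in H).$$
The problem is to
$$\text{minimize } f(x)\text{ subject to }x\in\operatorname{Fix}(T):=\{x\in H:T(x)=x\}.$$
Its solution set is $X^\star$, and its optimal value is $f_\star$. For $\epsilon\ge0$, put
$$\bar\partial^\star_\epsilon f(x):=\{g\in H:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\epsilon\}.$$
The symbol $\partial$ denotes the usual convex subdifferential. Constants $p,\mu>0$ and $\bar v\ge1$ are fixed throughout.

**Assumption 2.1.**

- (A1) $f\colon H\to\mathbb R$ is continuous and quasiconvex, and $T$ is firmly nonexpansive.
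- (A2) The initial point satisfies $\|x_1-x^\star\|\le1$ for some $x^\star\in X^\star$.
- (A3) $f(x)-f_\star\le\mu\operatorname{dist}(x,X^\star)^p$ for all $x\in H$.

A *schedule* is a sequence $\pi=\{(v_k,\alpha_k)\}\subset(0,\bar v]\times(0,1]$ chosen independently of $f$ and $T$. Since $\bar v$ is arbitrary, every parameter sequence admitted in [5] is covered.

**Algorithm 1** ([5, Algorithm 1])**.** Given $x_1$, a schedule, errors $\epsilon_k\ge0$, and noise vectors $r_k^f,r_k^T\in H$, do the following for $k=1,2,\dots$

1. Take a unit vector $g_k\in\bar\partial^\star_{\epsilon_k}f(x_k)$.
2. Set $x_{k+1}:=\alpha_kx_k+(1-\alpha_k)\big(T(x_k-v_k(g_k+r_k^f))+r_k^T\big)$.

We call the resulting sequence a *run*. An index $k$ is *$(\rho,\delta)$-successful* if
$$f(x_k)\le f_\star+\mu\rho^p+\epsilon_k\quad\text{and}\quad\|x_k-T(x_k)\|\le\delta .$$
Let $N_\pi(\rho,\delta;R_f,R_T)\in\mathbb N\cup\{\infty\}$ be the supremum of the first successful index. The supremum is over all $H$, all problems satisfying Assumption 2.1, and all runs with $\|r_k^f\|\le R_f$ and $\|r_k^T\|\le R_T$. We abbreviate $N_\pi(\delta):=N_\pi(\delta,\delta;0,0)$. All our lower bounds use $\epsilon_k=0$.

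Write $\lambda_k:=1-\alpha_k$ and $s_k:=\lambda_kv_k$. For $I\subset\mathbb N$, let $\lambda(I)$ and $s(I)$ be the sums of these numbers over $I$. For $S>0$, define
$$K(S):=\min\{k:s_1+\dots+s_k\ge S\},\qquad\min\emptyset:=\infty .$$
The function $K$ is nondecreasing, and $K(S)\ge S/\bar v$.

**Proposition 2.2** ([7, Lemma 3.3], [5, Proposition 2.3])**.** *Under Assumption 2.1, if $\rho>0$ and $f(x_k)>f_\star+\mu\rho^p+\epsilon_k$, then $\langle g_k,x_k-x^\star\rangle\ge\rho$.*

*Proof.* By (A3), $f(x^\star+\rho g_k)<f(x_k)-\epsilon_k$. Hence $\langle g_k,x^\star+\rho g_k-x_k\rangle\le0$. ∎

## 3. Convergence Analysis

All our upper bounds follow from one estimate.

**Lemma 3.1.** *Let Assumption 2.1 hold, let $\rho,\delta\in(0,1]$ and $M\ge1$, and suppose that $\|x_{k_0}-x^\star\|\le M$. Suppose also that, for all $k\ge k_0$,*
$$v_k\le\min\Big\{\rho,\frac{\delta^2}{4M}\Big\},\qquad v_k\|r_k^f\|+\|r_k^T\|\le\frac{\rho v_k}{4M}.$$
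*If none of $k_0,\dots,k_1$ is $(\rho,\delta)$-successful, then $\sum_{k=k_0}^{k_1}s_k\le4M^2/\rho$.*

*Proof.* Let $k\ge k_0$ be unsuccessful, with $d:=\|x_k-x^\star\|\le M$. Then $d>0$. Put $x':=T(x_k-v_kg_k)$. We use the inequality $\sqrt{d^2-t}\le d-t/(2d)$.

If the objective condition fails, Proposition 2.2 gives
$$\|x'-x^\star\|^2\le d^2-2\rho v_k+v_k^2\le d^2-\rho v_k.$$
If the residual condition fails, firm nonexpansivity gives $\|T(x_k)-x^\star\|^2\le d^2-\delta^2$, and so
$$\|x'-x^\star\|\le d-\frac{\delta^2}{2M}+v_k\le d-v_k.$$
In both cases $\|x'-x^\star\|\le d-\rho v_k/(2M)$. The noise moves $x'$ by at most $\rho v_k/(4M)$. Thus $\|x_{k+1}-x^\star\|\le d-\rho s_k/(4M)$. Induction and summation give the assertion. ∎

The next lemma shows that a unit subgradient can act as any of a range of multiples of an ordinary subgradient.

**Lemma 3.2.** *Let $E$ be a Euclidean space, and let $A\colon E\to E$ be linear and firmly nonexpansive. Let $\phi\colon E\to\mathbb R$ be convex and $1$-Lipschitz, with $\phi(0)=0$ and $\phi>0$ on $\operatorname{Fix}(A)\setminus\{0\}$. Suppose that $\|u_1\|\le1$ and*
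$$u_{k+1}=\alpha_ku_k+\lambda_k\big(A(u_k-v_k(t_kG_k+r_k^f))+r_k^T\big),$$
*where $r_k^f,r_k^T\in E$ and*
$$G_k\in\partial\phi(u_k),\qquad t_k\ge1,\qquad t_k\|G_k\|\le1 .$$
*Then $x_k:=(u_k,0)$ is a run, with the same noise and with $\epsilon_k=0$, for a problem on $E\times\mathbb R$ satisfying Assumption 2.1. An index $k$ is $(\rho,\delta)$-successful if and only if $\phi(u_k)\le2\rho$ and $\|u_k-Au_k\|\le\delta$.*

*Proof.* Define
$$T(u,z):=(Au,0),\qquad f_0(u,z):=\tfrac12(\phi(u)+|z|),\qquad f:=\mu\operatorname{sgn}(f_0)|f_0|^p .$$
The functional $f_0$ is convex and $1$-Lipschitz, and $f$ is a continuous, strictly increasing function of it. We have $X^\star=\{0\}$ and $f_\star=0$, so Assumption 2.1 and the description of the successful indices follow.

The unit vector $g_k:=\big(t_kG_k,\sqrt{1-t_k^2\|G_k\|^2}\big)$ satisfies $g_k/(2t_k)\in\partial f_0(x_k)$, because $t_k\ge1$. Hence $g_k\in\bar\partial_0^\star f(x_k)$. This choice produces $x_{k+1}=(u_{k+1},0)$. ∎

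For $0<\theta<1$, let $\zeta_\theta:=1-\theta^2+\mathrm i\,\theta\sqrt{1-\theta^2}$. Then $|\zeta_\theta|^2=1-\theta^2$ and $|1-\zeta_\theta|=\theta$. Multiplication by $\zeta_\theta$ is therefore firmly nonexpansive, and its residual at $w$ is $\theta|w|$. The following lemma finds many steps at which this damped rotation has nearly the same phase.

**Lemma 3.3.** *Let $I\subset\mathbb N$ be a finite interval with $\theta^2\lambda(I)\le1/16$. There are a set $J\subset I$ and complex numbers $b_k$, $k\in I\cup\{\max I+1\}$, such that $|b_k|\le1$ and*
$$b_{k+1}=(\alpha_k+\lambda_k\zeta_\theta)b_k\ \ (k\in I),\qquad s(J)\ge\frac{s(I)}{64},\qquad|b_k+1|\le\frac18\ \ (k\in J).$$

*Proof.* Start the recursion from $1$. Since $1-\lambda_k\theta^2\le|\alpha_k+\lambda_k\zeta_\theta|\le1$, all terms have modulus in $[15/16,1]$. Partition the punctured plane into $64$ equal sectors. The indices $k\in I$ with $b_k$ in one of these sectors form a set $J$ with $s(J)\ge s(I)/64$. Rotate the whole sequence so that the negative real axis bisects this sector. Then $|b_k+1|\le1/16+\pi/64\le1/8$ on $J$. ∎

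We can now settle the case in which the schedule may depend on the tolerances.

**Theorem 3.4.**

(i) *Let $\rho,\delta\in(0,1]$ satisfy $\delta^2\le\rho$. If $R_f\le\rho/8$ and $R_T\le\rho\delta^2/32$, then the schedule $v_k=\delta^2/4$, $\alpha_k=1/2$ satisfies*
$$N_\pi(\rho,\delta;R_f,R_T)\le1+\frac{32}{\rho\delta^2}.$$

(ii) *There are $C,\delta_0>0$, depending only on $\bar v$, with the following property. If $\rho,\delta\in(0,\delta_0]$ and some schedule has $N:=N_\pi(\rho,\delta;R_f,R_T)<\infty$, then*
$$R_f\le C\rho\quad\text{and}\quad\frac1N+R_T\le C\rho\delta^2 .$$
*This holds even if only problems on $\mathbb R^4$ are considered.*

*Proof.* Part (i) is Lemma 3.1 with $k_0=M=1$. For (ii), put
$$\beta:=\frac1{160},\quad\sigma:=\frac1{3\bar v},\quad L:=\frac{576}\sigma,\quad\kappa:=\frac{32\rho}\beta,\quad\theta:=\frac{8\delta}\beta .$$
Choose $\delta_0$ so that $\theta<1$ and $18\kappa L\le1$. In particular, $\kappa\le\sigma$.

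(The problem). For $w\in\mathbb C$, let $\psi(w):=h(|w+1|)-1/2$, where $h(r):=r^2/2$ for $r\le2$ and $h(r):=2r-2$ otherwise. The function $\psi$ is convex and $2$-Lipschitz. On the unit disc, $\nabla\psi(w)=w+1$ and $\psi(w)\ge\operatorname{Re}w$. We apply Lemma 3.2 on $E:=\mathbb C\times\mathbb R$ with
$$A(w,y):=(\zeta_\theta w,y),\qquad\phi(w,y):=\kappa\max\{\psi(w)+\beta y,\,-\beta y\},\qquad u_1:=(0,\tfrac12).$$
Its hypotheses hold because $\phi(0,y)=\kappa\beta|y|$ and $3\kappa\le1$.

If $R_f\ge2\kappa$, the noise can cancel the gradient $\kappa(1,\beta)$ at $u_1$. The run then stays at $u_1$, where $\phi=16\rho$, and never succeeds. Hence $R_f<2\kappa$, which is the first inequality.

(The run). Split $\mathbb N$ greedily into consecutive finite intervals, called blocks, with $L\le s(I)\le2L$. If $\sum s_k<\infty$, there remains one infinite block with $s(I)\le L$. A finite block is *short* if $\theta^2\lambda(I)\le1/16$, and *long* otherwise. Apply Lemma 3.3 to each short block. Set $\sigma_k:=\sigma$ on the resulting sets $J$, and $\sigma_k:=\kappa$ elsewhere.

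Write $u_k=(w_k,y_k)$. Step $k$ has *type I* if the first entry attains the maximum defining $\phi(u_k)$, and *type II* otherwise. Take $r_k^f:=0$, $r_k^T:=(0,R_T)$, $t_k:=\sigma_k/\kappa$, and
$$t_kG_k=\sigma_k(w_k+1,\beta)\ \text{ (type I)},\qquad t_kG_k=\sigma_k(0,-\beta)\ \text{ (type II)}.$$
The point $w_k-\sigma_kv_k(w_k+1)$ is a convex combination of $w_k$ and $-1$. Hence $|w_k|\le1$ for all $k$, and the choices above are admissible. Moreover,
$$y_{k+1}=y_k\mp\beta\sigma_ks_k+\lambda_kR_T,\tag{3.1}$$
with the minus sign for type I.

(Short blocks). Let $I'$ be a subinterval of a short block $I$ on which $y_k\le1/2$. Put $D_k:=|w_k-b_k|\le2$. A step of type II does not increase $D_k$. A step of type I gives
$$D_{k+1}\le\alpha_kD_k+\lambda_k|w_k-\sigma_kv_k(w_k+1)-b_k|\le D_k-\sigma_ks_k\big(D_k-|b_k+1|\big).$$
At a step of type I in $I'$ we have $\psi(w_k)\ge-\beta$, so $|w_k+1|\ge3/4$. If also $k\in J$, then $D_k-|b_k+1|\ge1/2$.

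It follows that, for either type, $y_k-4\beta D_k$ increases by at least $\beta\sigma s_k$ when $k\in J\cap I'$. It decreases by at most $9\beta\kappa s_k$ when $k\in I'\setminus J$. The change of $y$ over the steps in $I'$ is therefore at least
$$\beta\sigma s(J\cap I')-18\beta\kappa L-8\beta\ge\beta\big(\sigma s(J\cap I')-9\big).$$
This is always at least $-9\beta$. It is nonnegative when $I'=I$, since $\sigma s(J)\ge\sigma L/64=9$.

(Other blocks). By (3.1), the change of $y$ over a finite subinterval $I'$ of any other block is at least $-2\beta\kappa L+R_T\lambda(I')\ge-9\beta$. For a whole long block $I$, this change is at least $-(\Gamma-R_T)\lambda(I)$, where
$$\Gamma:=32\beta\kappa L\theta^2.$$

(Conclusion). We claim that
$$y_k\ge\tfrac38-k\max\{\Gamma-R_T,0\}\qquad(k\in\mathbb N).\tag{3.2}$$
We may assume $y_k<1/2$. Let $k_0<k$ be the last index with $y_{k_0}\ge1/2$. Then $y_{k_0+1}\ge1/2-\beta$. The steps $k_0+1,\dots,k-1$ consist of whole blocks and at most two partial blocks. The preceding estimates and $19\beta\le1/8$ give (3.2).

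If $k$ is successful, then $|w_k|\le\delta/\theta=\beta/8$, and so
$$2\rho\ge\phi(u_k)\ge32\rho\,(y_k-\tfrac18).$$
Thus $y_k\le3/16$, and (3.2) yields $3/(16k)+R_T\le\Gamma$. Some $k\le N$ is successful, and $\Gamma$ is a constant multiple of $\rho\delta^2$. This proves the second inequality. ∎

**Remark 3.5.** Let $v_k\equiv v$ and $R_T=0$ in this construction. If $32L\theta^2\le v$, there are no long blocks, so $y_k\ge3/8$ for all $k$ and no index is successful. The run is bounded, because type II requires $y_k<1/(4\beta)$. We may take $\rho=\delta_0$ and let $\delta$ be a small multiple of $\sqrt v$. Hence the residual order $\sqrt v$ in [5, Theorem 3.5] cannot be improved along a subsequence with small objective error.

The next lemma is the key to the main theorem. Roughly, if the schedule accumulates step length $S$ in fewer than $S^2/\delta^2$ iterations at every scale $1\le S\le M$, then the run can be driven to distance $M$. The return then costs step length $M^2/\delta$.

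**Lemma 3.6.** *For every integer $n\ge0$ there is $B_0=B_0(n,\bar v)$ with the following property. Suppose that $B\ge B_0$, $0<\delta\le B^{-3}$, and*
$$K(B^{i+2})\le B^{2i-3}\delta^{-2}\tag{3.3}$$
*for all integers $0\le i<n$. Then*
$$N_\pi(\delta)\ge K(B^{2n-1}/\delta),$$
*and $N_\pi(\delta,\delta;R_f,0)=\infty$ whenever $R_f\ge32\delta B^{-n}$.*

*Proof.* For $0\le j\le n$, put $\gamma_j:=64^{-j}$ and $\theta_j:=\delta B^{1-j}$. The vector $\gamma:=(\gamma_0,\dots,\gamma_n)$ has norm at most $2$. Put
$$\beta:=\frac{\gamma_n}{32},\qquad\sigma:=\frac\beta{2\bar v},\qquad\kappa:=\frac{32\delta}\beta,\qquad B_0:=\frac{160}{\beta\sigma}=\frac{320\bar v}{\beta^2}.$$
Then $\kappa\le\sigma\le1/64$ and $\theta_j<1$.

(The problem). Let $Z:=\operatorname{diag}(\zeta_{\theta_0},\dots,\zeta_{\theta_n})$ and $W(w):=\langle\gamma,w\rangle=\sum_j\gamma_j\operatorname{Re}w_j$. On $E:=\mathbb C^{n+1}\times\mathbb R^2$, define $A(w,y,y'):=(Zw,y,y')$, $u_1:=(0,\frac12,\frac12)$, and
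$$\phi(w,y,y'):=\kappa\max\big\{W(w)+\beta y,\ \ B^{-n}(W(w)+\beta y'),\ \ -B^{-n}\beta(y+y')\big\}.$$
The function $\phi$ is convex and $1$-Lipschitz, and $\phi(0,y,y')\le0$ forces $y=y'=0$. So Lemma 3.2 applies.

(The run). Set $K_{-1}:=0$. For $0\le i<n$, set $K_i:=K(B^{i+2})$ and $I_i:=\{K_{i-1}+1,\dots,K_i\}$. Then
$$\sum_{k\le K_i}s_k\le2B^{i+2},\qquad s(I_i)\ge\tfrac12B^{i+2},\qquad\theta_i^2\lambda(I_i)\le B^{-1},$$
where the last inequality is due to (3.3). Apply Lemma 3.3 to $I_i$ and $\theta_i$, obtaining $J_i$ and $\{b^{(i)}_k\}$. Let $J$ be the union of the sets $J_i$.

At step $k$, let $G_k$ be the gradient of an active affine piece of $\phi$. According to the piece, it equals
$$\kappa(\gamma,\beta,0),\qquad\kappa B^{-n}(\gamma,0,\beta),\qquad\text{or}\qquad\kappa B^{-n}(0,-\beta,-\beta).$$
The step has *type I* in the first two cases and *type II* in the third. For $k\notin J$, take $t_k:=1$. For $k\in J$, choose $t_k$ so that the scalar factor in front becomes $\sigma$. In either case, denote the scalar factor of $t_kG_k$ by $\sigma_k$. We use no noise for now.

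Write $u_k=(w_k,y_k,y_k')$. Let $P_k$ and $Q_k$ be the sums of $\sigma_ls_l$ over the steps $l<k$ of types I and II, respectively. The sequence $Y_k:=1/2+\beta Q_k$ is nondecreasing, and
$$Y_k-\beta P_k\le y_k,\,y_k'\le Y_k,\qquad|w_{k,j}|\le\gamma_jP_k .\tag{3.4}$$
At a step of type I, comparing the active piece with the third piece gives
$$W(w_k)\ge-3\beta Y_k.\tag{3.5}$$

(A bound on type I steps). Suppose that $0\le i<n$, $K_{i-1}<k\le K_i+1$, and $Y:=Y_k\ge B^i/2$. We claim that
$$P_k\le\frac{256\beta Y}{\gamma_i^2},\qquad\text{and hence}\qquad\beta P_k\le\frac Y4 .\tag{3.6}$$
First, the steps outside $J$ satisfy
$$\sum_{l<k,\ l\notin J}\sigma_ls_l\le2\kappa B^{i+2}\le\frac{64B^{i-1}}\beta\le\beta Y.\tag{3.7}$$

Let $e_j$ be the $j$th coordinate vector of $\mathbb C^{n+1}$. For $l<k$ with $l\in I_j$, define the comparison points
$$\omega_l:=\frac{8\beta Y}{\gamma_j}\,b_l^{(j)}e_j,\qquad\omega_l^+:=\alpha_l\omega_l+\lambda_lZ\omega_l,$$
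and put $D_l:=\|w_l-\omega_l\|$ and $D_l^+:=\|w_{l+1}-\omega_l^+\|$. Within one interval $I_j$ we have $D_{l+1}=D_l^+$. On passing from $I_j$ to $I_{j+1}$,
$$D_{l+1}\le D_l^++8\beta Y(\gamma_j^{-1}+\gamma_{j+1}^{-1}).$$
A step of type II gives $D_l^+\le D_l$. A step of type I gives
$$D_l^+\le\alpha_lD_l+\lambda_l\|w_l-\sigma_lv_l\gamma-\omega_l\|\le D_l+2\sigma_ls_l .$$

If a step of type I lies in $J$, we can say more. By (3.5) and $\operatorname{Re}b_l^{(j)}\le-7/8$, we have $\langle\gamma,w_l-\omega_l\rangle\ge4\beta Y$. Since $\sigma v_l\le\beta Y$,
$$\|w_l-\sigma v_l\gamma-\omega_l\|^2\le D_l^2-8\beta Y\sigma v_l+4\sigma^2v_l^2\le D_l^2-4\beta Y\sigma v_l .$$
Therefore $D_l>0$ and
$$D_l^+\le D_l-\frac{2\beta Y\sigma s_l}{D_l}.\tag{3.8}$$

Consider the nonnegative sequence $D_1,D_1^+,D_2,\dots,D_{k-1}^+$. By (3.7), its first term and all its increases add up to at most
$$16\beta Y\sum_{j\le i}\gamma_j^{-1}+2\beta Y\le\frac{20\beta Y}{\gamma_i}=:\bar D .$$
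So each term, and also the sum of all its decreases, is at most $\bar D$. By (3.8), the type I steps in $J$ contribute at most $\bar D^2/(2\beta Y)=200\beta Y/\gamma_i^2$ to $P_k$. Adding (3.7) proves (3.6).

(Growth). We have $Y_1=B^0/2$. Suppose that $Y_{K_{i-1}+1}\ge B^i/2$ for some $i<n$. Then (3.6) holds for $K_{i-1}<k\le K_i+1$. At $k=K_i+1$ it gives
$$\tfrac54Y_k\ge\beta(P_k+Q_k)\ge\beta\sigma s(J_i)\ge\frac{\beta\sigma B^{i+2}}{128},$$
and so $Y_k\ge B^{i+1}$. By induction, (3.6) holds for every $i<n$. Together with (3.4), this shows that
$$y'_{k^*}\ge\tfrac12B^n,\qquad\text{where }k^*:=K_{n-1}+1.\tag{3.9}$$
For $n=0$, (3.9) holds by the choice of $u_1$.

(No success before $k^*$). Let $k\in I_i$ have residual at most $\delta$. Since $\theta_j\ge\theta_i$ for $j\le i$,
$$\sum_{j\le i}\gamma_j|w_{k,j}|\le\frac{2\delta}{\theta_i}=2B^{i-1}\le\frac{\beta Y_k}4 .$$
By (3.4) and (3.6),
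$$\sum_{j>i}\gamma_j|w_{k,j}|\le\frac{\gamma_i^2P_k}{4095}\le\frac{\beta Y_k}4,\qquad y_k\ge\frac{3Y_k}4 .$$
The first piece of $\phi$ now gives $\phi(u_k)\ge\kappa\beta Y_k/4\ge4\delta$. Thus $k$ is not successful.

(Slow return). For $l\ge k^*$ we have $t_l=1$, so step $l$ lowers $y'$ by at most $\kappa\beta B^{-n}s_l=32\delta B^{-n}s_l$. If $k^*\le k\le K(B^{2n-1}/\delta)$, then (3.9) gives
$$y_k'\ge\tfrac12B^n-32B^{n-1}\ge\tfrac38B^n.$$
If the residual is at most $\delta$, then also $|W(w_k)|\le2\delta/\theta_n\le\beta B^n/8$. The second piece of $\phi$ gives $\phi(u_k)\ge\kappa\beta/4=8\delta$. Thus $k$ is not successful, which proves the first assertion.

For the second assertion, use the noise $r_l^f:=(0,0,-32\delta B^{-n})$ at every step $l\ge k^*$ that uses the second piece. Then $y'$ never decreases after $k^*$, and the last estimate applies to all $k\ge k^*$. ∎

We are ready for the main theorem, in which one schedule must serve all tolerances. Define
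$$\Lambda(\xi):=\frac{(2\xi+1)(2\xi+2)}\xi=6+4\xi+\frac2\xi\qquad(\xi>0).$$
This function decreases on $(0,1/\sqrt2]$, and its minimum is $\Lambda(1/\sqrt2)=6+4\sqrt2$.

**Theorem 3.7.** *Let $\pi$ be a schedule that does not depend on $\delta$.*

(i) *If $N_\pi(\delta)=O(\delta^{-q})$ as $\delta\to0$, then $q\ge6+4\sqrt2$. Suppose in addition that $c>0$, $0<\xi\le1/\sqrt2$, and $N_\pi(\delta,\delta;c\delta^{1+\xi},0)<\infty$ for all small $\delta$. Then $q\ge\Lambda(\xi)$.*

*Now let $v_k=v_1k^{-a}$ and $\limsup_{k\to\infty}\alpha_k<1$.*

(ii) *Let $1/2<a<1$ and $\xi:=2(1-a)/(2a-1)$, so that*
$$\Lambda(\xi)=\frac{2\xi+1}{1-a}=\frac4{2a-1}+\frac1{1-a}.$$
*There are $c,C>0$, depending only on $\pi$, such that the following holds for every $\delta\in(0,1]$. Under Assumption 2.1, each run with $\|r_k^f\|+\|r_k^T\|/v_k\le c\delta^{1+\xi}$ for all $k$ has a $(\delta,\delta)$-successful index $k\le C\delta^{-\Lambda(\xi)}$. In particular, $a=(3-\sqrt2)/2$ attains the exponent $6+4\sqrt2$, and both bounds in (i) are sharp.*

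(iii) *We have*
$$\lim_{\delta\to0}\frac{\log N_\pi(\delta)}{\log(1/\delta)}=\begin{cases}\dfrac4{2a-1}+\dfrac1{1-a}&(1/2<a<1),\\[2mm]\infty&(0\le a\le1/2\text{ or }a=1).\end{cases}$$

*Proof.* (i) After increasing $q$ by an arbitrarily small amount, we may assume that $q>0$ and $N_\pi(\delta)\le\delta^{-q}$ for small $\delta$. Fix $\eta\in(0,1/5)$ and $n_0\in\mathbb N$ with $(2n_0-1)\eta+1>q$. Put $B:=\delta^{-\eta}$. For small $\delta$ we have $\delta\le B^{-3}$ and $B\ge B_0(n,\bar v)$ for all $n\le n_0$.

If (3.3) held for all $i<n_0$, Lemma 3.6 would give $\delta^{-q}\ge B^{2n_0-1}/(\bar v\delta)$, which is false for small $\delta$. Let $n<n_0$ be the first index at which (3.3) fails, and put $M(\delta):=B^{n+2}$. The failure of (3.3) and Lemma 3.6 give, respectively,
$$K(M(\delta))>M(\delta)^2\delta^{-(2-7\eta)},\qquad K\big(M(\delta)^2\delta^{-(1-5\eta)}\big)\le\delta^{-q}.\tag{3.10}$$

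We use these inequalities at two different tolerances. Define $\hat\delta$ by
$$\hat\delta^{-q}=M(\delta)^2\delta^{-(2-7\eta)}.$$
Then $\hat\delta\to0$ as $\delta\to0$, and (3.10) yields
$$K\big(M(\hat\delta)^2\hat\delta^{-(1-5\eta)}\big)\le\hat\delta^{-q}<K(M(\delta)).$$
Since $K$ is nondecreasing,
$$M(\hat\delta)^2\hat\delta^{-(1-5\eta)}<M(\delta).\tag{3.11}$$

Let
$$m:=\liminf_{\delta\to0}\frac{\log M(\delta)}{\log(1/\delta)}\in[2\eta,(n_0+1)\eta].$$
Along a sequence attaining this limit inferior, $\log(1/\hat\delta)/\log(1/\delta)$ tends to $(2m+2-7\eta)/q$. Taking logarithms in (3.11), we obtain
$$(2m+1-5\eta)(2m+2-7\eta)\le qm .$$
Hence
$$q\ge(1-5\eta)^2\Lambda(m)\ge(1-5\eta)^2(6+4\sqrt2),$$
and letting $\eta\to0$ proves the first assertion.

Under the additional hypothesis, the second assertion of Lemma 3.6 forces $c\delta^{1+\xi}<32\delta B^{-n}$ for small $\delta$. This gives $m\le\xi+2\eta$. Therefore $q\ge(1-5\eta)^2\inf_{0<t\le\xi+2\eta}\Lambda(t)$, and the right side tends to $\Lambda(\xi)$ as $\eta\to0$.

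(ii) For $0\le a<1$ and $S\ge1$, the value $K(S)$ lies between two positive constant multiples of $S^{1/(1-a)}$. Choose $C_1\ge1$ with $1+2\sum_{l<k}s_l\le C_1k^{1-a}$ for all $k$. If $c\le1$, step $l$ increases the distance to $x^\star$ by at most $2s_l$. Thus $\|x_k-x^\star\|\le C_1k^{1-a}$. Put
$$k_0:=\big\lceil(4C_1v_1\delta^{-2})^{1/(2a-1)}\big\rceil,\qquad M:=C_1k_0^{1-a}=O(\delta^{-\xi}).$$
For $k\ge k_0$ we have $v_k\le\delta^2/(4M)\le\delta$. If $c$ is small enough, then $c\delta^{1+\xi}\le\delta/(4M)$ for all $\delta\in(0,1]$. So Lemma 3.1 applies with $\rho=\delta$. Because $\sum_{l<k_0}s_l<M$, a successful index occurs no later than
$$K(6M^2/\delta)=O\big(\delta^{-(2\xi+1)/(1-a)}\big).$$
As $a$ ranges over $(1/2,1)$, the number $\xi$ takes every positive value. It equals $1/\sqrt2$ at $a=(3-\sqrt2)/2$.

(iii) Let $a<1$, and fix $r>0$ with $r(2a-1)<2(1-a)$. Put $\eta:=r/n$ and $B:=\delta^{-\eta}$. If $n$ is large, then $\eta\le1/3$ and, for all $0\le i<n$,
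$$\frac{(i+2)\eta}{1-a}-(2i-3)\eta\le\max\Big\{0,\frac{r(2a-1)}{1-a}\Big\}+\Big(3+\frac2{1-a}\Big)\eta<2 .$$
Hence (3.3) holds for all small $\delta$. Lemma 3.6 gives $N_\pi(\delta)\ge K(\delta^{-(2r+1-\eta)})$. Letting $n\to\infty$, we find
$$\liminf_{\delta\to0}\frac{\log N_\pi(\delta)}{\log(1/\delta)}\ge\frac{2r+1}{1-a}.$$
If $a\le1/2$, then $r$ can be arbitrarily large. If $a>1/2$, we let $r\uparrow\xi$ and use (ii). Finally, for $a=1$, the function $K$ grows exponentially, and the assertion follows from Lemma 3.6 with $n=0$ and $B=B_0$. ∎

**Remark 3.8.** The lower bounds do not rest on an unfavorable choice among several subgradients. With one more dimension, and a problem that depends on the schedule, any finite part of the runs above can be forced.

To see this, discard the steps with $\alpha_k=1$, which do nothing, and fix $N$. Add a coordinate $\tau$ that $T$ sends to zero, and start from a small $\tau_1>0$. This is allowed because our runs have $\|u_1\|<1$. The values $\tau_{k+1}=\alpha_k\tau_k$ are positive and distinct.

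Let $F(u,z,\tau):=\phi(u)+|z|$. For $k\le N$, let $\ell_k$ be the affine function supporting $F+\tau^2$ at $(u_k,0,\tau_k)$ with gradient $(G_k,\chi_k,2\tau_k)$, where $\chi_k\in[0,1]$ makes the norm of this gradient $1/t_k$. Such a $\chi_k$ exists for small $\tau_1$, since our runs have $t_k\|G_k\|<1$. In Lemma 3.2, replace $2f_0$ by $\max\{F,\ell_1,\dots,\ell_N\}$.

This convex function is $2$-Lipschitz and lies between $F$ and $F+\tau^2$. Hence Assumption 2.1 persists, and unsuccessful indices remain unsuccessful. By the strict convexity of $\tau^2$, the function equals $\ell_k$ near the $k$th iterate. The only unit subgradient there is $t_k\nabla\ell_k$, which reproduces the run.

## 4. Conclusion

Under Assumption 2.1 and with bounded prescribed step sizes, the optimal worst-case exponent of Algorithm 1 is $3$ when the tolerance is known and $6+4\sqrt2$ when it is not. In the second case, power-law step sizes give the best possible trade-off between this exponent and the tolerance to subgradient noise.

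These are limits of Algorithm 1 with prescribed parameters, and modifications can avoid them. With exact computation, restarting from $x_1$ with successively halved tolerances recovers the exponent $3$, by Theorem 3.4(i). Feedback in the manner of Polyak's switching method [10] does better. Take $\alpha_k=1/2$, with $v_k=\delta$ when the residual is at most $\delta$ and $v_k=\delta^2/4$ otherwise. The two cases in the proof of Lemma 3.1 then show that an exact run has at most $8\delta^{-2}$ unsuccessful steps before its first success. Theorem 3.7 also does not cover the optional projection onto a known bounded set in [4].
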